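# Reinforcement Learning in Linear MDPs with Nearly Linear Time and Memory: Online Stochastic Gradient Descent and Multiplicative Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning over $T$ episodes of a linear Markov decision process (MDP) with $d$ features, $K$ actions and horizon $H$. Existing algorithms with $\sqrt T$ regret maintain $d\times d$ matrices or store their past transitions. Online stochastic gradient descent (SGD) needs neither, but its guarantees in this setting have assumed that the data already cover the feature space. We show that no such assumption is needed. For every linear MDP with IID initial states, under the usual normalization, the proposed SGD-ME algorithm has regret $\tilde O(H^4d\sqrt T)$, takes $\tilde O(HKd)$ time at every step, and stores $\tilde O(H^2d)$ numbers. The main tool is a multiplicative policy update that explores the whole MDP with $\lceil H\log_2K\rceil$ policies, whatever the dimension. With ridge regression in place of SGD, the same algorithm has regret $\tilde O(H^4\sqrt{dT})$. For polynomially many actions, this improves the best known dependence on the dimension by a factor of $\sqrt d$, and it is optimal in $d$ and $T$ up to logarithms.

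## 1 INTRODUCTION

In episodic reinforcement learning, a player repeatedly observes a state, chooses one of $K$ actions, receives a reward and moves to a new state. Each episode lasts $H$ steps, and $H=1$ is the contextual bandit problem. When $H>1$, the player's actions also determine which contexts it sees, so exploration has to be planned. The standard model with a large state space is the linear MDP (Jin et al., 2020), where rewards and transitions are linear in a known $d$-dimensional feature vector.

A linear value function has $d$ parameters, and a gradient step on one observation costs $O(d)$ time. Algorithms with regret guarantees cost much more. They measure uncertainty with the inverse of a $d\times d$ covariance matrix, and most of them refit their estimates on the entire history. Ding, Hsieh and Sharpnack (2021) asked whether online SGD can replace both operations. Their SGD-TS algorithm does so for generalized linear bandits, under a diversity assumption: every greedy policy must produce a well-conditioned covariance matrix.

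We ask the same question for reinforcement learning. *Can a learner that takes gradient steps, discards each observation after use, and stores about $d$ numbers explore an unknown linear MDP with $\sqrt T$ regret?* A diversity assumption would remove the main difficulty here, because in a hard MDP most policies never reach the informative states. Without one, there are three obstacles.

1. A learner that discards its data must be able to collect them again. Existing methods keep about $d$ exploration policies for this purpose, each with at least $d$ parameters. That is already quadratic memory.
2. An uncertainty estimate built from a few random vectors is wrong at some feature vectors, and a planner might steer toward them.
3. Exploration must be confined to nearly optimal policies, or the regret will exceed $\sqrt T$.

In this work, we answer the question positively (Theorem 1). For the first obstacle, we multiply the probability of each action by an optimistic estimate of the uncertainty it leads to. We prove that $\lceil H\log_2K\rceil$ such updates suffice, regardless of $d$ and of the number of states. For the second, we use the fact that all transition laws at a given step of a linear MDP are dominated by one fixed measure, so no policy can find the rare states where the estimates fail. For the third, we eliminate actions in phases.

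The argument also has a statistical consequence. It never takes a union bound over a class of value functions or over all directions in $\mathbb R^d$. With ridge regression it therefore gives regret $\tilde O(H^4\sqrt{dT})$ (Theorem 2). To our knowledge, all earlier bounds for linear MDPs with arbitrary state spaces are at least linear in $d$, even with two actions. Our dependence on $H$ is worse than the best known.

**Notations:** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The map $\operatorname{clip}_I$ is the projection onto an interval $I$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota=\log(dKHT)$. Time counts arithmetic operations and scalar random draws. Memory counts real numbers, excluding the $K$ feature vectors of the current state.

## 2 RELATED WORK

We first discuss bandits. The methods of Jun et al. (2017) and Zhang et al. (2025) process each observation once, but keep a $d\times d$ matrix. Sketching reduces this cost at the price of a regret that depends on the discarded spectrum (Kuzborskij et al., 2019). SGD-TS (Ding et al., 2021) uses no matrix, and Shen et al. (2026) study SGD for linear contextual bandits with dependent data. We follow two design choices of SGD-TS: the policy is frozen over blocks so that SGD sees IID data, and uncertainty is represented by random vectors.

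For linear MDPs, LSVI-UCB (Jin et al., 2020) has regret $\tilde O(H^2d^{3/2}\sqrt T)$. He et al. (2023) and Agarwal et al. (2023) improve the leading term to $\tilde O(H^{3/2}d\sqrt T)$. This matches the lower bound of Zhou et al. (2021), whose construction has exponentially many actions. These algorithms store their history, as does the Langevin method of Ishfaq et al. (2024).

The closest work is by Zanette and Wainwright (2022). They avoid storing the history by replaying past policies, but use second-order updates and covariance matrices. First-order guarantees are available for tabular MDPs (Jin et al., 2018), and for linear MDPs when the data are assumed to have a well-conditioned covariance (Agarwal et al., 2022).

Several of our tools have earlier sources. Averaged SGD with a constant step size was analyzed without strong convexity by Bach and Moulines (2013). Estimating uncertainty by fitting random labels is an idea of Osband et al. (2016) and Ash et al. (2022). Policy covers appear in Agarwal et al. (2020), optimistic evaluation from on-policy data in Liu et al. (2023), and action elimination in Even-Dar et al. (2006). Our domination argument uses barycentric spanners (Awerbuch and Kleinberg, 2008) and is a form of coverability (Xie et al., 2023).

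Our policy update has the form of reward-weighted regression (Dayan and Hinton, 1997). For a single state and $H=1$, it is a relative of the multiplicative algorithm for optimal design (Silvey et al., 1978), which Cohen et al. (2019) analyze through a telescoping product. The new step is Lemma 4, which carries such a product through unknown stochastic transitions.

## 3 PROBLEM SETTING

The state space $\mathcal S$ is an arbitrary measurable space, and the action set is $[K]$ with $K\ge2$. Each episode starts from an independent draw $s_1\sim\rho$, where $\rho$ is unknown. A fixed initial state is a special case. At step $h\in[H]$, the player takes action $a_h$, receives a reward $Y_h\in[0,1]$ with mean $r_h(s_h,a_h)$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Given the past, the law of $(Y_h,s_{h+1})$ depends only on $(h,s_h,a_h)$. We write $P_hF(s,a)=\int F\,dP_h(\cdot\mid s,a)$.

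A policy $\pi$ specifies action probabilities $\pi_h(a\mid s)$. Let $\mathbb E_\pi$ denote expectation over one episode played with $\pi$. Let $J(\pi)=\mathbb E_\pi\sum_hY_h$ and $J^*=\sup_\pi J(\pi)$. If the player uses $\pi^{(t)}$ in episode $t$, its regret is
$$R(T)=\sum_{t=1}^T\big(J^*-J(\pi^{(t)})\big).$$

**Assumption 1 (linear MDP).** The player knows a measurable map $\phi:\mathcal S\times[K]\to\mathbb R^d$ with $\|\phi\|\le1$, and a number $B\ge1$. For every $h$ and every measurable $F:\mathcal S\to[0,1]$, each of the functions $r_h$ and $P_hF$ equals $\phi^\top w$ for some $w$ with $\|w\|\le B$.

The usual normalization (Jin et al., 2020) corresponds to $B=\sqrt d$. Our bound for SGD is stated in terms of the effective dimension
$$\tilde d=\max\Big\{1,\ \sup_\Sigma\operatorname{tr}\big[T\Sigma(I+T\Sigma)^{-1}\big]\Big\}\le d,$$
where $\Sigma$ ranges over the second moment matrices of distributions on feature vectors. The player does not need to know $\tilde d$.

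**Remark 1.** We assume no lower bound on any eigenvalue or on the probability of reaching any state. The player has no simulator and is given no exploratory policy. We do require IID initial states, which LSVI-UCB does not; see Remark 2.

## 4 PROPOSED ALGORITHM

The algorithm works in phases of doubling length. It maintains a set $\mathcal A_h(s)$ of active actions at each step and state. Each phase first explores with the active actions and then eliminates some of them. Set
$$M=\lceil H\log_2K\rceil,\qquad m=\text{the smallest odd integer}\ \ge128\log(4dKHT^3).$$

**Regression.** The basic operation is a *run*. It reads $n$ samples $(x_i,y_i)$ and outputs an estimate $\hat w$, together with a random vector $z$ that imitates the error of $\hat w$. Draw $\zeta_0\sim\mathcal N(0,I_d)$ and $g_1,\dots,g_n\sim\mathcal N(0,1)$ independently. An SGD run starts from $\theta_0=0$ and computes
$$\begin{aligned}
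\theta_i&=\theta_{i-1}+(y_i-x_i^\top\theta_{i-1})x_i,&\qquad \hat w&=\frac1{n+1}\sum_{i=0}^n\theta_i,\\
\zeta_i&=\zeta_{i-1}+(g_i-x_i^\top\zeta_{i-1})x_i,& z&=\frac B{n+1}\sum_{i=0}^n\zeta_i.
\end{aligned}\tag{1}$$
This takes $O(d)$ memory and $O(d)$ time per sample. For Theorem 2 we use a ridge run instead:
$$A=B^{-2}I+\sum_{i=1}^nx_ix_i^\top,\qquad \hat w=A^{-1}\sum_{i=1}^ny_ix_i,\qquad z=A^{-1}\Big(B^{-1}\zeta_0+\sum_{i=1}^ng_ix_i\Big).\tag{2}$$

A *call* $\mathrm{Fit}_n(\pi,h,y)$ plays $\pi$ for $mn$ new episodes. Each episode supplies one sample, with covariate $\phi(s_h,a_h)$ and label $y$. The samples feed $m$ independent runs, with outputs $(\hat w_k,z_k)$ for $k\in[m]$. These vectors define an estimate $f$ and an error bar $b$:
$$\begin{aligned}
f(s,a)&=\operatorname{clip}_{[0,1]}\ \operatorname*{median}_{k\in[m]}\ \phi(s,a)^\top\hat w_k,\\
b(s,a)&=\min\Big\{1,\ \frac1T+\frac{192}m\sum_{k=1}^m\min\{1,|\phi(s,a)^\top z_k|\}\Big\}.
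\end{aligned}\tag{3}$$
Every label we use has the form
$$y=cY_h+F(s_{h+1}),\qquad c\in\{0,1/H\},\quad 0\le F\le1-c,\tag{4}$$
with $F$ fixed before the call. Thus $y\in[0,1]$. By Assumption 1, its conditional mean $cr_h+P_hF$ equals $\phi^\top w$ for some $w$ with $\|w\|\le B$.

**Exploration.** Let $\pi^1$ be uniform on the active actions. All value functions are zero at step $H+1$. Given $\pi^j$, we go backward in $h$. We obtain $(f^j_h,b^j_h)$ from a call under $\pi^j$ with label $V^j_{h+1}(s_{h+1})$, and set
$$U^j_h=\min\{1,\ f^j_h+2b^j_h\},\qquad V^j_h(s)=\sum_a\pi^j_h(a\mid s)\,U^j_h(s,a).\tag{5}$$
The number $U^j_h(s,a)$ is an optimistic estimate of the uncertainty met by taking $a$ and then following $\pi^j$. It is always positive. The next policy is
$$\pi^{j+1}_h(a\mid s)=\pi^j_h(a\mid s)\,\frac{U^j_h(s,a)}{V^j_h(s)}.\tag{6}$$

**Elimination.** We next bound the optimal action values, divided by $H$, from above and below. Going backward in $h$, we replay each $\pi^j$ twice. The labels $Y_h/H+\overline V_{h+1}(s_{h+1})$ and $Y_h/H+\underline V_{h+1}(s_{h+1})$ give estimates $\overline f{}^j_h$ and $\underline f{}^j_h$. We reuse the error bars from the exploration stage. With $I_h=[0,(H-h+1)/H]$, set
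$$\begin{aligned}
\overline Q_h&=\operatorname{clip}_{I_h}\min_{j\in[M]}\big(\overline f{}^j_h+b^j_h\big),&\qquad\overline V_h(s)&=\max_{a\in\mathcal A_h(s)}\overline Q_h(s,a),\\
\underline Q_h&=\operatorname{clip}_{I_h}\max_{j\in[M]}\big(\underline f{}^j_h-b^j_h\big),&\underline V_h(s)&=\max_{a\in\mathcal A_h(s)}\underline Q_h(s,a).
\end{aligned}\tag{7}$$
The active sets of the next phase are
$$\mathcal A^+_h(s)=\Big\{a\in\mathcal A_h(s):\ \overline Q_h(s,a)\ge\min\{\underline V_h(s),\overline V_h(s)\}\Big\}.\tag{8}$$
The minimum ensures that these sets are nonempty even where an estimate fails.

We call the method SGD with multiplicative exploration (SGD-ME). We call it Ridge-ME when the runs use (2).

> **Algorithm 1: SGD-ME**
>
> **Input:** $T,K,H,B,\phi$. Start with $\mathcal A_h(s)=[K]$, and stop as soon as $T$ episodes have been played.
>
> For each phase $\ell=1,2,\dots$, with $n=2^{\ell-1}$:
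>
> 1. Let $\pi^1_h(\cdot\mid s)$ be uniform on $\mathcal A_h(s)$.
> 2. For $j=1,\dots,M$:
>    - For $h=H,\dots,1$, obtain $(f^j_h,b^j_h)$ from $\mathrm{Fit}_n(\pi^j,h,V^j_{h+1}(s_{h+1}))$ and apply (5).
>    - Define $\pi^{j+1}$ by (6).
> 3. For $h=H,\dots,1$:
>    - For each $j\in[M]$, obtain $\overline f{}^j_h$ from $\mathrm{Fit}_n(\pi^j,h,Y_h/H+\overline V_{h+1}(s_{h+1}))$.
>    - For each $j\in[M]$, obtain $\underline f{}^j_h$ from $\mathrm{Fit}_n(\pi^j,h,Y_h/H+\underline V_{h+1}(s_{h+1}))$.
>    - Apply (7).
> 4. Replace each $\mathcal A_h$ by $\mathcal A_h^+$, defined in (8).

No function of the state is tabulated. The algorithm stores the vectors output by the runs, and evaluates (3) and (5)–(8) only at the state it is visiting.

## 5 MATHEMATICAL ANALYSIS

We analyze both versions together. Let $\gamma=2B\sqrt{\tilde d}$ for SGD runs and $\gamma=\sqrt{2d}$ for ridge runs. All proofs are in Section 8.

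### 5.1 Error of the SGD update

The first lemma says that $z$ has the right scale in every direction, however ill-conditioned the data are.

**Lemma 1.** Let $n\le T$. Let $(x_i,y_i)_{i\le n}$ be IID, where $x_i$ is a feature vector, $y_i\in[0,1]$, $\mathbb E[y_i\mid x_i]=x_i^\top w$ and $\|w\|\le B$. There is a function $\sigma(\cdot)\ge0$, determined by $x_1,\dots,x_n$ alone, with the following properties.

(a) For every fixed $x$, conditionally on $x_1,\dots,x_n$, the error $x^\top(\hat w-w)$ has second moment at most $\sigma(x)^2$, and $x^\top z\sim\mathcal N(0,\sigma(x)^2)$.

(b) If $X$ is an independent copy of $x_1$, then $\mathbb E\min\{1,\sigma(X)\}\le\gamma/\sqrt n$.

### 5.2 Concentration events

**Lemma 2.** For each $(\pi,h,n)$ with $n\le T$, there is a function $\omega\ge0$, which does not depend on the label, such that the following holds for every call $\mathrm{Fit}_n(\pi,h,y)$ with a label of the form (4). For each fixed $(s,a)$, with probability at least $1-2e^{-m/128}$,
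$$|f-(cr_h+P_hF)|(s,a)\le\omega(s,a)\qquad\text{and}\qquad b(s,a)\ge\min\{1,\ \omega(s,a)+1/T\}.\tag{9}$$
Moreover, $\mathbb E\big[\mathbb E_\pi b(s_h,a_h)\big]\le192\gamma/\sqrt n+1/T$.

Because $\omega$ does not depend on the label, the error bar of one call also serves for other calls with the same $(\pi,h,n)$.

We cannot expect (9) to hold at all states at once. Call a state $s$ *bad* at step $h$ if (9) fails at $(s,a)$ for some action $a$ and some call at step $h$ completed during the $T$ episodes. Otherwise call it *good*. Let $\mathcal B_h$ be the set of bad states, with $\mathcal B_{H+1}=\emptyset$, and define
$$\tilde P_hF=P_h\big(F\,\mathbf 1_{\mathcal S\setminus\mathcal B_{h+1}}\big).$$

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.

(a) We have $\rho(\mathcal B_1)\le1/T$, and $P_h(\mathcal B_{h+1}\mid s,a)\le1/T$ for all $h,s,a$.

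(b) In every completed phase, each estimate $f\in\{f^j_h,\overline f{}^j_h,\underline f{}^j_h\}$, with its label written as in (4), satisfies
$$|f-(cr_h+\tilde P_hF)|\le b^j_h$$
at all good states and all actions.

The operators $\tilde P_h$ describe the *stopped MDP*, in which an episode ends without further reward upon entering a bad state. This MDP depends on the whole execution and is used only in the analysis. On $\mathcal E$, all error bars are valid throughout it. We write $\tilde J$ and $\tilde J^*$ for its policy values and optimal value. We write $\tilde{\mathbb E}_\pi$ for expectations in which a term at step $h$ is counted only if $s_1,\dots,s_h$ are good.

### 5.3 Regret analysis

Fix a completed phase. Let $b_h=\min_{j\in[M]}b^j_h$ be the best available error bar. Define $W_{H+1}=0$ and
$$W_h(s)=\max_{a\in\mathcal A_h(s)}\big[b_h+(1-b_h)\tilde P_hW_{h+1}\big](s,a)\in[0,1].\tag{10}$$
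If each step raises an alarm with probability $b_h(s_h,a_h)$, then $W_h(s)$ is the largest probability of an alarm under any active policy started from $s$. Also define
$$\Xi=\frac1M\sum_{j=1}^M\sum_{h=1}^H\mathbb E_{\pi^j}b^j_h(s_h,a_h).$$
Each term of $\Xi$ evaluates an error bar under the policy that produced its data, so $\Xi$ is small by Lemma 2. The next lemma transfers this bound to all active policies.

**Lemma 4.** On $\mathcal E$, we have $\tilde{\mathbb E}\,W_1(s_1)\le6\,\Xi$.

**Lemma 5.** On $\mathcal E$, every policy $\pi$ supported on the sets $\mathcal A^+_h(s)$ satisfies
$$J^*-J(\pi)\le60H^2\,\Xi+H^2/T.$$

Summing over the phases gives the main results.

**Theorem 1.** Under Assumption 1, for every $T\ge1$, SGD-ME satisfies
$$\mathbb E[R(T)]=O\Big(H^4B\sqrt{\tilde d\,T\,\iota\log K}\Big).$$
It takes $O(HKd\,\iota^3)$ time at every step and uses $O(H^2d\,\iota^3)$ memory. In particular, its regret is $\tilde O(H^4d\sqrt T)$ when $B=\sqrt d$.

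**Theorem 2.** Under Assumption 1, for every $T\ge1$ and every $B$, Ridge-ME satisfies
$$\mathbb E[R(T)]=O\Big(H^4\sqrt{d\,T\,\iota\log K}\Big).$$
Beyond the costs in Theorem 1, it needs $O(d^2)$ time per episode and $O(d^2)$ memory.

**Remark 2.** A tabular MDP with $S$ states satisfies Assumption 1 with $d=SK$ and $B=\sqrt d$. For such MDPs, Domingues et al. (2021) prove a lower bound of $\Omega(\sqrt{H^3SKT})$ when $H$ is at least of order $\log S$ and $T\ge HSK$. Theorem 2 is therefore optimal in this range up to $H^{5/2}$ and logarithmic factors. In particular, the rate $d\sqrt T$ is not the minimax rate for linear MDPs with few actions and a short horizon.

Some restriction on the initial states is necessary for Theorem 2. If they are chosen adaptively, regret $\Omega(d^{3/4}\sqrt T)$ is unavoidable already for linear contextual bandits with $K=d$ and $T\ge d^2$ (Jin, 2026).

## 6 COMPUTATIONAL COST

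Table 1 compares our guarantees with earlier ones. For a fixed horizon, the time of SGD-ME is within logarithmic factors of the time needed to read the $K$ feature vectors. Its memory is within logarithmic factors of the size of one linear value function. These are theoretical comparisons. We report no experiments and have not optimized the constants.

**Table 1.** Algorithms for linear MDPs with $B=\sqrt d$. Logarithmic factors, including $\log K$, are omitted.

| Algorithm | Regret | Time per step | Memory |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | $H^2d^{3/2}\sqrt T$ | at least $Kd^2$ | linear in $T$ |
| LSVI-UCB++ (He et al., 2023) | $H^{3/2}d\sqrt T+\mathrm{poly}(d,H)$ | at least $Kd^2$ | linear in $T$ |
| Zanette and Wainwright (2022) | $\mathrm{poly}(d,H)\sqrt T$ | at least $d^2$ | at least $Hd^2$ |
| **SGD-ME (this work)** | $H^4d\sqrt T$ | $HKd$ | $H^2d$ |
| **Ridge-ME (this work)** | $H^4\sqrt{dT}$ | $HKd+d^2$ | $H^2d+d^2$ |

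## 7 CONCLUSION AND FUTURE WORK

We have shown that online SGD suffices for $\sqrt T$ regret in linear MDPs with IID initial states. It needs no covariance matrix, no stored transitions and no diversity assumption. The key is that the number of policies needed for exploration does not depend on the dimension. The same exploration method gives the optimal dependence on $d$ and $T$, up to logarithms, when the number of actions is polynomial.

**Future work.** Our bounds scale as $H^4$, while the lower bound scales as $H^{3/2}$. The bound for SGD also carries a factor of $B$ that the bound for ridge regression does not. We do not know whether nearly linear memory forces this factor.

## 8 SUPPLEMENTARY MATERIAL

### 8.1 Proof of Lemma 1

Let $\epsilon_i=y_i-x_i^\top w$. Given $x_1,\dots,x_n$, these variables are independent and centered, with variance at most one.

**SGD runs.** Fix $x$ and define vectors backward by
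$$v_n=x,\qquad v_{i-1}=x+(I-x_ix_i^\top)v_i.$$
Suppose a sequence satisfies $e_i=(I-x_ix_i^\top)e_{i-1}+\xi_ix_i$ for some scalars $\xi_i$. Then
$$v_i^\top e_i=(v_{i-1}-x)^\top e_{i-1}+\xi_i\,x_i^\top v_i.$$
Summing over $i\in[n]$ and using $v_n=x$ gives
$$\sum_{i=0}^nx^\top e_i=v_0^\top e_0+\sum_{i=1}^n\xi_i\,x_i^\top v_i.\tag{11}$$
Define
$$\sigma(x)^2=\frac{B^2}{(n+1)^2}\Big(\|v_0\|^2+\sum_{i=1}^n(x_i^\top v_i)^2\Big).$$
Apply (11) with $e_i=\theta_i-w$ and $\xi_i=\epsilon_i$. Since $\|e_0\|\le B$ and $B\ge1$, the conditional second moment of $x^\top(\hat w-w)$ is at most $\sigma(x)^2$. Applying (11) with $e_i=\zeta_i$ and $\xi_i=g_i$ shows that $x^\top z$ is conditionally $\mathcal N(0,\sigma(x)^2)$. This proves (a).

For (b), the bound $\|x_i\|\le1$ gives
$$\|v_{i-1}\|^2-2x^\top v_{i-1}\le\|v_{i-1}-x\|^2=\|(I-x_ix_i^\top)v_i\|^2\le\|v_i\|^2-(x_i^\top v_i)^2.$$
Sum over $i$ and use $\|v_n\|^2\le2x^\top v_n$ to obtain
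$$\|v_0\|^2+\sum_{i=1}^n(x_i^\top v_i)^2\le2\sum_{i=0}^nx^\top v_i.\tag{12}$$
Let $\Sigma=\mathbb E[x_1x_1^\top]$. The vector $v_i$ depends only on $x_{i+1},\dots,x_n$, so it is independent of $x_i$. The recursion therefore gives $\mathbb Ev_i=\sum_{k=0}^{n-i}(I-\Sigma)^kx$. Each eigenvalue $\mu\in[0,1]$ of $\Sigma$ satisfies
$$(1+n\mu)\sum_{k=0}^n(1-\mu)^k\le(n+1)+n.$$
Hence $\mathbb E[x^\top v_i]\le2(n+1)\,x^\top(I+n\Sigma)^{-1}x$. By (12),
$$\mathbb E\,\sigma(x)^2\le4B^2\,x^\top(I+n\Sigma)^{-1}x.$$
Averaging over $X$ and using $n\le T$,
$$\mathbb E\,\sigma(X)^2\le4B^2\operatorname{tr}\big[\Sigma(I+n\Sigma)^{-1}\big]\le4B^2\tilde d/n.$$
Part (b) follows from Jensen's inequality.

**Ridge runs.** Let $\sigma(x)^2=x^\top A^{-1}x$. Given the covariates, $z\sim\mathcal N(0,A^{-1})$. Also,
$$x^\top(\hat w-w)=-B^{-2}x^\top A^{-1}w+\sum_i\epsilon_i\,x^\top A^{-1}x_i.$$
The conditional second moment of this error is at most
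$$B^{-2}\|A^{-1}x\|^2+\sum_i(x^\top A^{-1}x_i)^2=\sigma(x)^2.$$
This proves (a).

For (b), put $x_{n+1}=X$ and $A'=A+XX^\top$. The Sherman–Morrison formula gives
$$\min\{1,\sigma(X)^2\}\le\frac{2\sigma(X)^2}{1+\sigma(X)^2}=2X^\top(A')^{-1}X.$$
The $n+1$ variables $x_i^\top(A')^{-1}x_i$ are exchangeable, and their sum is at most $d$. Therefore $\mathbb E\min\{1,\sigma(X)^2\}\le2d/(n+1)$, and Jensen's inequality gives (b). ∎

### 8.2 Proof of Lemma 2

The samples of a call are IID and satisfy the hypotheses of Lemma 1, with $\phi^\top w=cr_h+P_hF$. Fix $(s,a)$ and put $x=\phi(s,a)$. Define
$$\tau=\inf\{u\ge0:\ \mathbb P(\sigma(x)>u)\le1/8\},\qquad\omega(s,a)=3\tau.$$
The law of $\sigma(x)$ depends only on $x$ and $(\pi,h,n)$, so $\omega$ does not depend on the label. By the definition of $\tau$,
$$\mathbb P(\sigma(x)>\tau)\le1/8\le\mathbb P(\sigma(x)\ge\tau).$$

By Lemma 1(a) and Markov's inequality, each run satisfies
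$$\mathbb P\big(|x^\top(\hat w_k-w)|>3\tau\big)\le\tfrac18+\tfrac19<\tfrac14.$$
By Hoeffding's inequality, the median is within $3\tau$ of $x^\top w$ except with probability $e^{-m/8}$. Clipping cannot increase the error, because $x^\top w\in[0,1]$.

A standard normal variable exceeds $1/2$ in absolute value with probability more than $1/2$. So each run has $|x^\top z_k|\ge\tau/2$ with probability at least $1/16$. By the Chernoff bound, at least $m/32$ runs have this property, except with probability $e^{-m/128}$. In that case
$$\frac{192}m\sum_k\min\{1,|x^\top z_k|\}\ge\min\{6,3\tau\}.$$
Together these two events give (9).

Finally, given the covariates, $\mathbb E\min\{1,|x^\top z_k|\}\le\min\{1,\sigma(x)\}$. Averaging over $x=\phi(s_h,a_h)$ under $\pi$ and applying Lemma 1(b) proves the last claim. ∎

### 8.3 Proof of Lemma 3

Let $d'\le d$ be the dimension of the span of the feature vectors, and take determinants in a basis of this span. Choose pairs $(s^i,a^i)$, $i\in[d']$, whose feature vectors have absolute determinant at least half the supremum over all such choices. By Cramer's rule, every feature vector is a linear combination of these vectors with coefficients in $[-2,2]$.

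For each measurable set $C$, Assumption 1 says that $P_h(C\mid s,a)$ is linear in $\phi(s,a)$. Hence
$$P_h(C\mid s,a)\le2\sum_{i=1}^{d'}P_h(C\mid s^i,a^i)\qquad\text{for all }C,s,a.\tag{13}$$
The measures on the right do not depend on the execution of the algorithm.

The schedule of calls is deterministic, and at most $T$ calls are completed. Apply Lemma 2 to each call, conditionally on the history before it. A union bound over calls and actions shows that, for every fixed $s$ and $h$,
$$\mathbb P(s\in\mathcal B_h)\le2KTe^{-m/128}\le\frac1{2dHT^2}.$$
Define
$$Z=\rho(\mathcal B_1)+2\sum_{h=1}^{H-1}\sum_{i=1}^{d'}P_h(\mathcal B_{h+1}\mid s^i,a^i).$$
The measures in this sum have total mass at most $2dH$, so Fubini's theorem gives $\mathbb EZ\le1/T^2$. Let $\mathcal E=\{Z\le1/T\}$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-1/T$, and (13) gives (a).

For (b), the three calls producing $f^j_h$, $\overline f{}^j_h$ and $\underline f{}^j_h$ share the triple $(\pi^j,h,n)$. They therefore share the function $\omega$. At a good state, (9) holds for all three. By (a), $|P_hF-\tilde P_hF|\le1/T$. Since both $f$ and $cr_h+\tilde P_hF$ lie in $[0,1]$,
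$$|f-(cr_h+\tilde P_hF)|\le\min\{1,\ \omega+1/T\}\le b^j_h.\qquad∎$$

### 8.4 Proof of Lemma 4

Fix an outcome in $\mathcal E$. The rest of the argument is deterministic, and all pointwise inequalities are asserted at good states. By (5) and Lemma 3(b),
$$\min\{1,\ \tilde P_hV^j_{h+1}+b^j_h\}\le U^j_h\le\tilde P_hV^j_{h+1}+3b^j_h.\tag{14}$$
Unrolling the upper bound along $\pi^j$ gives
$$\tilde{\mathbb E}\,V^j_1(s_1)\le3\sum_h\tilde{\mathbb E}_{\pi^j}b^j_h(s_h,a_h)\le3\sum_h\mathbb E_{\pi^j}b^j_h(s_h,a_h).\tag{15}$$

Define the geometric mean $G_h=\prod_{j=1}^M(V^j_h)^{1/M}$, and let $\kappa=K^{1/M}$. We will compare $G$ with the recursion (10).

First, the update (6) telescopes. For $a\in\mathcal A_h(s)$,
$$\prod_{j=1}^M\frac{U^j_h(s,a)}{V^j_h(s)}=\frac{\pi^{M+1}_h(a\mid s)}{\pi^1_h(a\mid s)}\le K,\qquad\text{so}\qquad\prod_{j=1}^MU^j_h(s,a)^{1/M}\le\kappa\,G_h(s).\tag{16}$$

Second, $\min\{1,p+b\}\ge b+(1-b)p$ for all $p,b\in[0,1]$. Since $b^j_h\ge b_h$, the lower bound in (14) yields
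$$U^j_h\ge b_h+(1-b_h)\tilde P_hV^j_{h+1}.$$
Add a point $\dagger$ to the state space, and set $V^j_{h+1}(\dagger)=1$ for every $j$. At $(s,a)$, the right side is the integral of $V^j_{h+1}$ against the measure
$$b_h(s,a)\,\delta_\dagger+(1-b_h(s,a))\,\tilde P_h(\cdot\mid s,a).$$
This measure is the same for all $j$. Hölder's inequality with $M$ equal exponents therefore gives
$$\prod_{j=1}^M(U^j_h)^{1/M}\ge b_h+(1-b_h)\tilde P_hG_{h+1}.\tag{17}$$

Combining (16) and (17),
$$\max_{a\in\mathcal A_h(s)}\big[b_h+(1-b_h)\tilde P_hG_{h+1}\big](s,a)\le\kappa\,G_h(s).$$
Since $\kappa\ge1$ and $G_{H+1}=W_{H+1}=0$, backward induction in (10) gives $W_h\le\kappa^{H-h+1}G_h$. Our choice of $M$ ensures $\kappa^H\le2$. By the inequality of arithmetic and geometric means,
$$W_1\le2G_1\le\frac2M\sum_{j=1}^MV^j_1.$$
Taking expectations and applying (15) proves the lemma. ∎

### 8.5 Proof of Lemma 5

Again fix an outcome in $\mathcal E$ and work at good states. Let $\mathcal T_hF=r_h/H+\tilde P_hF$. The optimal values of the stopped MDP, divided by $H$, satisfy
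$$V^*_{H+1}=0,\qquad Q^*_h=\mathcal T_hV^*_{h+1},\qquad V^*_h(s)=\max_{a\in[K]}Q^*_h(s,a).$$
Both $\mathcal T_h\overline V_{h+1}$ and $\mathcal T_h\underline V_{h+1}$ take values in $I_h$. Hence (7) and Lemma 3(b) give
$$0\le\overline Q_h-\mathcal T_h\overline V_{h+1}\le2b_h,\qquad0\le\mathcal T_h\underline V_{h+1}-\underline Q_h\le2b_h.\tag{18}$$

**Optimal actions survive.** Suppose that each $\mathcal A_h(s)$ contains every maximizer of $Q^*_h(s,\cdot)$, as it does in the first phase. Backward induction with (18) gives
$$\underline Q_h\le Q^*_h\le\overline Q_h,\qquad\underline V_h\le V^*_h\le\overline V_h.\tag{19}$$
A maximizer $a$ then satisfies $\overline Q_h(s,a)\ge V^*_h(s)\ge\underline V_h(s)$, so it belongs to $\mathcal A^+_h(s)$. The stopped MDP is the same in all phases. By induction over phases, (19) therefore holds in every completed phase.

**The two bounds are close.** Let $D_h(s)=\max_{a\in\mathcal A_h(s)}(\overline Q_h-\underline Q_h)(s,a)$ and $D_{H+1}=0$. Then $\overline V_h-\underline V_h\le D_h$. We prove $D_h\le5W_h$ by backward induction.

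Fix an active pair $(s,a)$, and write $b=b_h(s,a)$ and $p=\tilde P_hW_{h+1}(s,a)$. By (18) and the induction hypothesis,
$$(\overline Q_h-\underline Q_h)(s,a)\le\min\{1,\ 4b+5p\}\le5p+5b(1-p)\le5W_h(s).$$
For the middle inequality, note that $5p\ge1$ if $p\ge1/5$, and $5(1-p)\ge4$ otherwise. The last inequality is (10).

**Surviving policies are nearly optimal.** For $a\in\mathcal A^+_h(s)$, (8) and (19) give
$$Q^*_h(s,a)\ge\overline Q_h(s,a)-D_h(s)\ge\underline V_h(s)-D_h(s)\ge V^*_h(s)-2D_h(s)\ge V^*_h(s)-10W_h(s).$$
By (10), $W_h(s)\ge\tilde P_hW_{h+1}(s,a)$ for every $a\in\mathcal A_h(s)$. Since $\pi$ uses only such actions, $\tilde{\mathbb E}_\pi W_h(s_h)\le\tilde{\mathbb E}\,W_1(s_1)$ for all $h$. Telescoping $V^*$ along $\pi$ and applying Lemma 4,
$$\tilde J^*-\tilde J(\pi)=H\sum_{h=1}^H\tilde{\mathbb E}_\pi\big[V^*_h(s_h)-Q^*_h(s_h,a_h)\big]\le10H^2\,\tilde{\mathbb E}\,W_1(s_1)\le60H^2\,\Xi.$$

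By Lemma 3(a), any policy $\pi'$ meets a bad state with probability at most $H/T$. Thus $0\le J(\pi')-\tilde J(\pi')\le H^2/T$. It follows that $J^*-J(\pi)\le\tilde J^*-\tilde J(\pi)+H^2/T$, which completes the proof. ∎

### 8.6 Proof of Theorems 1 and 2

**Regret.** Let $L=3MHm$ and $n_\ell=2^{\ell-1}$. Phase $\ell$ makes $3MH$ calls and lasts $Ln_\ell$ episodes. For a completed phase $\ell$, let $\Xi_\ell$ be its value of $\Xi$. Applying the last claim of Lemma 2 conditionally on the history before each call gives
$$\mathbb E\,\Xi_\ell\le H\big(192\gamma/\sqrt{n_\ell}+1/T\big).$$

Suppose episode $t$ belongs to a phase $\ell\ge2$. Then phase $\ell-1$ is complete, and $\pi^{(t)}$ is supported on the active sets that it produced. Also $t\le L(2^\ell-1)\le4Ln_{\ell-1}$. Since $\Xi_{\ell-1}\ge0$, Lemma 5 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(J^*-J(\pi^{(t)})\big)\Big]\le60H^3\Big(384\gamma\sqrt{L/t}+\frac1T\Big)+\frac{H^2}T.$$
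The same bound holds in the first phase, where $t\le L$ and an episode has regret at most $H$.

The complement of $\mathcal E$ contributes at most $HT\cdot(1/T)=H$ to the expected regret. Summing over $t$ yields
$$\mathbb E[R(T)]=O\big(\gamma H^3\sqrt{LT}\big).$$
Now $L=O(H^2\iota\log K)$. Substituting $\gamma=2B\sqrt{\tilde d}$ and $\gamma=\sqrt{2d}$ gives the two regret bounds.

**Memory.** There are $O(\iota)$ phases. For each step $h$, a phase makes $3M$ calls, and each call outputs $2m$ vectors. So the algorithm stores $O(Mm\iota)=O(H\iota^3)$ vectors for each $h$, and $O(H^2d\,\iota^3)$ numbers in total. Only one run is in progress at any time. It needs $O(d)$ further memory for SGD and $O(d^2)$ for ridge regression.

**Time.** At a state $s$ at step $h$, every quantity in (3) and (5)–(8) is determined by the inner products of the $K$ feature vectors with the vectors stored for step $h$. The active set is found by applying the rules (8) of the completed phases in order. The current policy is then found by applying (6) at most $M$ times. Medians take linear time, so the total is $O(Kd\cdot H\iota^3)$.

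Each episode also computes one label, by one such evaluation at the next state, and updates one run. The update takes $O(d)$ time for SGD. For ridge regression it takes $O(d^2)$ time by the Sherman–Morrison formula. Starting or finishing a run has the same cost as one update. ∎
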